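\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CO}{\mathrm{CO}}
\newcommand{\ZT}{\textnormal{\textsc{Zero-Term}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\title{\bfseries Quantum Query Complexity of Tournament Solutions\\ with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work shows that the Copeland set of an $N$-vertex tournament needs $\Theta(N^2)$ quantum queries, and that one Copeland winner or one strong king needs $\Theta(N^{3/2})$. We ask how many voters it takes to create this hardness. Suppose that the tournament is the majority relation of $d$ hidden rankings, where $d\ge3$ is odd, and that only its edges can be queried. Classically, all three problems need $\Theta(N^2)$ queries already for three voters. Quantumly, the Copeland set needs $\Theta(N^{3/2}\sqrt d)$ queries for $d\le N^{1-\varepsilon}$. Our main result is that one Copeland winner, or one strong king, can be found with
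\[
\tilde O\bigl(\min\{N^{5/4}\sqrt d,\ N^{3/2}\}\bigr)
\]
queries, and that this is optimal up to a factor $N^{o(1)}$ whenever $d$ tends to infinity with $N$, however slowly. For large fixed $d$ our lower bound is $N^{5/4-O(1/\sqrt d)}$. Both bounds extend to listing a Copeland set of promised size. The algorithm learns the tournament approximately and then searches through its own errors. The lower bound combines a hybrid argument on an expanding hypergraph with a counting gadget that few voters can realize.
\end{abstract}

\section{Introduction}

When an odd number of voters rank $N$ alternatives, majority rule orients every pair and produces a tournament. Every tournament arises in this way~\cite{McG53}, but almost all of them require $\Theta(N/\log N)$ voters~\cite{Ste59,EM64}. Queries matter most when $N$ is large, and then the electorate is often far smaller than this. It may be a panel of judges, or a handful of search engines~\cite{DKNS01}.

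Arora and Kumar~\cite{AK26} studied tournament solutions under quantum queries to the edges. They proved that the Copeland set, which consists of the vertices of maximum out-degree, admits no asymptotic quantum speedup. They also proved that a strong king costs $\Theta(N^{3/2})$ queries, which is the cost of one Copeland winner~\cite{GMPR26}. These lower bounds hide a dense Boolean matrix in the tournament and force the algorithm to count the ones in its rows. The matrix carries $\Theta(N^2)$ bits, whereas $d$ rankings carry at most $dN\log N$. Thus the hard instances typically need a nearly linear number of voters.

This raises a question that does not seem to have been asked: \emph{how does the query complexity of a tournament solution depend on the number of voters?} For NP-hardness, a constant number of voters usually suffices~\cite{BBG19}. We show that the same holds for the classical query complexity of the three problems above. Their quantum query complexity behaves differently. One winner reaches its unrestricted exponent at about $\sqrt N$ voters, and the whole Copeland set only at about $N$ voters.

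\subsection{Results in this paper}

A \emph{$d$-voter tournament} is the majority relation of $d$ linear orders, with $d$ odd. The algorithm knows $d$ and queries edges of the tournament. It has no access to the orders. Table~\ref{tab:results} lists our bounds. We write $\tilde O$ to suppress powers of $\log N$, and we put
\[
\Phi(N,d,k)=\min\bigl\{N^{5/4}k^{1/4}\sqrt d,\ N^{3/2}\sqrt k\bigr\}.
\]

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Voters & Quantum queries & Result\\
\midrule
One Copeland winner & $d\to\infty$ & $N^{\pm o(1)}\min\{N^{5/4}\sqrt d,N^{3/2}\}$ & Thm.~\ref{thm:main}\\
One strong king & $d\to\infty$ & $N^{\pm o(1)}\min\{N^{5/4}\sqrt d,N^{3/2}\}$ & Thm.~\ref{thm:strong}\\
Copeland set of size $\le k$ & $d\to\infty$ & $N^{\pm o(1)}\Phi(N,d,k)$ & Thm.~\ref{thm:main}\\
Copeland set & $3\le d\le N^{1-\varepsilon}$ & $\Theta(N^{3/2}\sqrt d)$ & Thm.~\ref{thm:set}\\
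Uncovered set & fixed $d\ge5$ & $\Theta(N^{3/2})$ & Thm.~\ref{thm:uc}\\
\bottomrule
\end{tabular}
\caption{Complexity on $d$-voter tournaments. In the first three rows, the upper bound holds for every $d$ and loses only logarithmic factors. The randomized complexity is $\Theta(N^2)$ in every row (Proposition~\ref{prop:classical} and Theorems~\ref{thm:strong} and~\ref{thm:uc}).}
\label{tab:results}
\end{table}

The upper bounds in the last two rows come from learning the entire tournament with Kothari's oracle identification algorithm~\cite{Kot14}. For a constant number of voters this costs $O(N^{3/2})$ queries, exactly as much as quantum maximum finding over the degrees. So neither method alone gives a faster way to find one winner.

Our algorithm interpolates between them. It first learns a tournament that is wrong on $O(w)$ edges per vertex on average, using $\tilde O(dN^{3/2}/\sqrt w)$ queries. From this approximation it finds an \emph{exact} winner with $\tilde O(N\sqrt w)$ further queries. Balancing the two costs gives $N^{5/4}\sqrt d$. The algorithm uses nothing about the promise except its size: on any known family of at most $2^\ell$ tournaments, with $\ell\ge N$, it finds a winner with $\tilde O(N^{3/4}\sqrt\ell)$ queries. We make no claim about its running time.

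Most of the work goes into showing that this balance is optimal. Giving each candidate its own counting problem, as in~\cite{AK26,GMPR26}, yields only about $N\sqrt d$ when there are $d$ voters. We instead let $N$ candidates share about $\sqrt N$ counting problems, each candidate seeing a few of them. We prove that if the sharing pattern is an expander, then one cannot do much better than solving all the counting problems or searching over all the candidates.

For fixed $d$ we do not determine the exponent for one winner. It is at most $5/4$, and it is at least $5/4-3/t$ whenever $t\ge4$ is an integer with $d\ge2t^2+5$. Hence it tends to $5/4$ as $d$ grows, but the lower bound is informative only for large $d$.

\subsection{Related work}

\paragraph{Query complexity of tournament solutions:}
Maiti and Dey~\cite{MD24} proved quadratic classical lower bounds for the standard tournament solutions. Mande, Paraashar and Saurabh~\cite{MPS23} gave a quantum algorithm for finding a king and asked about maximum out-degree. Gilani, Mande, Patro and Raja~\cite{GMPR26} settled that question, and Arora and Kumar~\cite{AK26} treated strong kings and several set-valued solutions. These results place no restriction on the number of voters.

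\paragraph{Tournaments with few voters:}
Alon et al.~\cite{ABKKW06} showed that a bounded number of voters forces a bounded dominating set. Bachmeier et al.~\cite{BBG19} showed that several voting rules stay NP-hard for a constant number of voters, and ours is the query analogue of their question. We use the device of Erd\H{o}s and Moser~\cite{EM64}, also used in~\cite{BBG19}, by which two voters express a disjoint union of complete bipartite graphs.

\paragraph{Quantum techniques:}
Our learning step combines oracle identification with Occam's razor~\cite{BEHW87}. The correction step is in the spirit of variable-time search~\cite{Amb10}, although we give a direct proof. The closest reduction to ours is in~\cite{GMPR26}, where clique collision is composed with promise majority to obtain lower bounds for a cut problem. The sources of our hybrid argument are discussed in Section~\ref{sec:zt-def}.

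\section{Preliminaries}

We use $[n]=\{1,\dots,n\}$, and logarithms are to base two. The \emph{weight} of a Boolean vector is its number of ones. The number $d$ is always odd.

\subsection{Tournaments and voters}

We write $u\to v$ when $u$ beats $v$, and $\deg^+(v)$ for the out-degree of $v$. The vertices of maximum out-degree are the \emph{Copeland winners}, and they form the set $\CO(T)$. A \emph{king} reaches all vertices in at most two steps, and the kings form the \emph{uncovered set}. A vertex $v$ is a \emph{strong king}~\cite{HC03} if, for each $u\to v$, there are more two-step paths from $v$ to $u$ than from $u$ to $v$. We only need the following description.

\begin{lemma}[{\cite[Lemma 2.4]{AK26}}]\label{lem:char}
The strong kings are the vertices that lose to no vertex of larger out-degree.
\end{lemma}

There are at most $(N!)^d\le2^{dN\log N}$ tournaments on $[N]$ with $d$ voters. Adding two opposite orders shows that a $d$-voter tournament is also a $(d+2)$-voter tournament. We may also \emph{pad} a tournament by appending a fixed list of new vertices to the bottom of every order. This changes neither the Copeland winners, the kings, nor the strong kings.

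\begin{lemma}\label{lem:triple}
Let $T$ be a $d$-voter tournament with $d\ge3$. Let $T^\triangle$ consist of three copies of $T$ in cyclic order, where each copy beats all of the next. Then $T^\triangle$ is a $d$-voter tournament, and its strong kings are exactly the copies of the vertices of $\CO(T)$.
\end{lemma}

\begin{proof}
Take $d$ orders whose majority relation is a directed triangle. In the $j$th of them, replace each vertex by a copy of the $j$th order for $T$. The resulting majority relation is $T^\triangle$. Every out-degree grows by $|V(T)|$, and every vertex loses to a copy of a Copeland winner. Now apply Lemma~\ref{lem:char}.
\end{proof}

Iterating from a single vertex gives a regular $3$-voter tournament on $3^j$ vertices for every $j$.

\paragraph{Quantum query model.}
A string $z$ is accessed through $O_z|u,b\rangle=|u,b\oplus z_u\rangle$, and a tournament is a string with one bit per pair. We denote by $Q(\cdot)$ the quantum query complexity with error at most $1/3$. The following tools are standard.

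\begin{fact}[\cite{BBHT98,BHMT02}]\label{fact:search}
Consider a list of $n$ cells, some of which are marked.
\begin{enumerate}[label=(\alph*)]
\item If at least $m\ge1$ cells are marked, then $O(\sqrt{n/m})$ queries suffice to return a marked cell with probability at least $1/2$, all marked cells being equally likely.
\item For $s\ge1$, the function that lists all marked cells if there are at most $s$, and otherwise returns ``too many'', can be computed with error $\delta$ using $O(\sqrt{ns}\log(1/\delta))$ queries.
\item If a procedure gives a recognizably good output with probability at least $a$, then $O(1/\sqrt a)$ calls to it and its inverse give a good output with probability at least $1/2$.
\end{enumerate}
\end{fact}

\begin{theorem}[Kothari~\cite{Kot14}]\label{thm:oip}
A string from a known subset of $\{0,1\}^n$ of size at most $2^\ell$, where $\ell\ge1$, can be identified with bounded error using $O(\sqrt{n\ell})$ quantum queries. If $\log n<\ell\le n$, then $O\bigl(\sqrt{n\ell/(1+\log(n/\ell))}\bigr)$ queries suffice.
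\end{theorem}

\subsection{The Zero-Term problem and the adversary framework}\label{sec:zt-def}

In our main reduction, the variables of the following problem become counting problems, and its terms become candidates.

\begin{definition}[\ZT]
Let $U=[L]\times[M]$ be a set of variables, divided into the $L$ \emph{parts} $\{p\}\times[M]$. A \emph{term} is a subset of $U$ with exactly one variable from each part. Fix a nonempty family $\cF$ of terms. The input to $\ZT_\cF$ is a string $z\in\{0,1\}^U$ that is promised to vanish on at most one term of $\cF$. The task is to decide whether it vanishes on one.
\end{definition}

\paragraph{Relation to prior work.}
This is a promise version of evaluating a DNF formula; see~\cite{CKK12,BKT21}. Lower bounds with exponent close to $1$ are known for DNF formulas of polynomial size~\cite{She22} and for clique collision~\cite{GZ26}. As stated, they do not limit the number of terms to $M^2$. We need that limit, because every term costs a vertex. Our proof damps Fourier coefficients according to a dual learning graph solution, an idea of Belovs and \v{S}palek~\cite{BS13} and Belovs and Rosmanis~\cite{BR14}. It tracks the Fourier support one query at a time, as in~\cite{Zha19}. The damping factors are a smooth version of the closure operation used for expanding constraint systems~\cite{BGMT12}. Their smoothness comes from the stability of strongly convex minimization, familiar from learning theory~\cite{BE02}.

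We also use the general adversary bound. An \emph{adversary matrix} for a partial Boolean function $f$ is a nonzero real symmetric matrix $\Gamma$, indexed by the domain, with $\Gamma[z,z']=0$ whenever $f(z)=f(z')$. Let $\Delta_u[z,z']$ be $1$ if $z_u\ne z'_u$ and $0$ otherwise, and let $\circ$ denote the entrywise product.

\begin{theorem}[\cite{HLS07,LMRSS11}]\label{thm:adv}
Every nonconstant partial Boolean function $f$ satisfies
\[
Q(f)=\Theta\Bigl(\max_\Gamma\frac{\|\Gamma\|}{\max_u\|\Gamma\circ\Delta_u\|}\Bigr),
\]
where $\Gamma$ ranges over its adversary matrices. Moreover, the parity of $k$ independent instances of $f$ requires $\Omega(k\,Q(f))$ queries.
\end{theorem}

\section{A Query Lower Bound for the Zero-Term Problem}

Throughout this section $t\ge4$ and $M\ge1$ are integers, and
\[
L=t^2,\qquad \Lambda=64\,t^{3t}M^{6/t},\qquad s=\bigl\lfloor M^{1-2/t}/(6t)\bigr\rfloor.
\]
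If $M\ge\Lambda$, then $s\ge2M/\Lambda\ge2$. We first choose the terms.

\begin{lemma}\label{lem:expander}
If $M\ge\Lambda$, there is a family $\cF$ of $M^2$ terms such that
\begin{enumerate}[label=(E\arabic*)]
\item any $j\le s$ terms together contain at least $(L-t)j$ variables;
\item every variable lies in at most $2M$ terms.
\end{enumerate}
In particular, any two terms share at most $2t\le L/2$ variables.
\end{lemma}

\begin{proof}
Choose $M^2$ terms independently and uniformly. Fix $j\le s$ of them and reveal their $Lj$ variables one at a time. Given the past, each repeats an earlier variable with probability at most $s/M$. The probability of at least $tj$ repetitions is therefore at most
\[
\binom{Lj}{tj}\Bigl(\frac sM\Bigr)^{tj}\le\Bigl(\frac{ets}{M}\Bigr)^{tj}\le2^{-tj}M^{-2j}.
\]
There are at most $M^{2j}$ ways to fix the $j$ terms, so (E1) fails with probability at most $\sum_{j\ge1}2^{-tj}\le1/15$. By the Chernoff bound, (E2) fails with probability at most $LMe^{-M/3}<1/2$. The last assertion is (E1) for $j=2$, and it shows that the chosen terms are distinct.
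\end{proof}

Think of $S\subseteq U$ as the variables that an algorithm has seen. The next lemma switches off every term of which too much has been seen, and one more variable changes the switches very little.

\begin{lemma}\label{lem:weights}
Let $\cF$ be as in Lemma~\ref{lem:expander}. There are numbers $\alpha_\tau(S)\in[0,1]$, for $\tau\in\cF$ and $S\subseteq U$ with $|S|\le s/2$, such that
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha_\tau(S)=1$ for all but at most $|S|$ terms $\tau$;
\item $\alpha_\tau(S)=0$ whenever $|S\cap\tau|\ge t+2$;
\item $\sum_\tau\bigl(\alpha_\tau(S)-\alpha_\tau(S\cup\{u\})\bigr)^2\le1$ whenever $|S\cup\{u\}|\le s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta\in\mathbb R_{\ge0}^{\cF}$ let $m_u(\beta)=\max_{\tau\ni u}\beta_\tau$, where an empty maximum is $0$. Define
\[
E_S(\beta)=\frac12\|\beta\|_2^2+\sum_{u\notin S}m_u(\beta)-(L-t-1)\sum_\tau\beta_\tau.
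\]
Let $\beta(S)$ minimize $E_S$ among the nonnegative vectors with at most $s$ nonzero coordinates. A minimizer exists, since this domain is closed and $E_S$ is continuous and coercive. Put $\alpha_\tau(S)=\max\{0,1-\beta_\tau(S)\}$.

\emph{Property (A1).} Let $F$ be the support of $\beta(S)$, and let $W$ be the union of the terms in $F$. Subtract a small $\eta>0$ from every coordinate in $F$. The quadratic part of $E_S$ does not increase, and the rest changes by $\eta\bigl((L-t-1)|F|-|W\setminus S|\bigr)$. Minimality and (E1) give
\[
(L-t-1)|F|\ge|W\setminus S|\ge(L-t)|F|-|S|.
\]
Hence $|F|\le|S|$.

\emph{Property (A2).} Suppose that $|\tau\setminus S|\le L-t-2$. Adding $\eta>0$ to coordinate $\tau$ stays in the domain, because $|F|+1\le s$. It changes $E_S$ by at most $\eta(\beta_\tau(S)-1)+\eta^2/2$. Letting $\eta$ tend to $0$ gives $\beta_\tau(S)\ge1$.

\emph{Property (A3).} Let $u\notin S$ and $S'=S\cup\{u\}$, and write $\beta=\beta(S)$ and $\beta'=\beta(S')$. The union of their supports has size at most $s$. So both are minimizers of their respective functions on the convex cone of nonnegative vectors supported on this union. Both functions are $1$-strongly convex, which gives
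\[
E_S(\beta')-E_S(\beta)\ge\tfrac12\|\beta-\beta'\|_2^2,\qquad
E_{S'}(\beta)-E_{S'}(\beta')\ge\tfrac12\|\beta-\beta'\|_2^2.
\]
Since $E_S=E_{S'}+m_u$, adding these inequalities yields
\[
\|\beta-\beta'\|_2^2\le m_u(\beta')-m_u(\beta)\le\|\beta-\beta'\|_2.
\]
Thus $\|\beta-\beta'\|_2\le1$. Passing from $\beta$ to $\alpha$ does not increase distances.
\end{proof}

\begin{theorem}\label{thm:zt}
For all integers $t\ge4$ and $M\ge1$, there is a family $\cF$ of at most $M^2$ terms on $[t^2]\times[M]$ with $Q(\ZT_\cF)\ge M/(1000\Lambda)$.
\end{theorem}

\begin{proof}
If $M<\Lambda$, a single term suffices. Otherwise take $\cF$ from Lemma~\ref{lem:expander}, and suppose that an algorithm solves the problem with $q\le M/(1000\Lambda)$ queries. Note that $q\le s/2$.

\emph{The inputs.} Let $R=(100M^2)^{2/L}$. Let $z$ have independent coordinates, each equal to $0$ with probability $1/R$. For $\tau\in\cF$, obtain $z^\tau$ from $z$ by setting the variables of $\tau$ to $0$. Any other term has at least $L/2$ variables outside $\tau$. So $z^\tau$ vanishes on a second term with probability at most $M^2R^{-L/2}=1/100$. Likewise, $z$ vanishes on some term with probability at most $1/100$.

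Let $\psi(z)$ be the final state of the algorithm. The final states on a no-instance and a yes-instance are at Euclidean distance at least $1/3$. Hence, for uniformly random $\tau$,
\begin{equation}\label{eq:far}
\bigl(\mathbb E_{\tau,z}|\psi(z)-\psi(z^\tau)|^2\bigr)^{1/2}\ge\sqrt{0.98}/3>0.3.
\end{equation}

\emph{Fourier expansion.} For a vector-valued function $\varphi$ on $\{0,1\}^U$, put
\[
\|\varphi\|^2=\mathbb E_z|\varphi(z)|^2,\qquad\|\varphi\|_\tau^2=\mathbb E_z|\varphi(z^\tau)|^2.
\]
Let $\chi(0)=\sqrt{R-1}$ and $\chi(1)=-1/\sqrt{R-1}$. The functions $\chi_S(z)=\prod_{u\in S}\chi(z_u)$ form an orthonormal basis, so we can write $\varphi=\sum_S\hat\varphi(S)\chi_S$. We claim that
\begin{equation}\label{eq:restrict}
\|\varphi\|_\tau^2\le\Lambda\|\varphi\|^2\quad\text{if $\hat\varphi(S)=0$ whenever $|S\cap\tau|>t+2$.}
\end{equation}
Indeed, for $S$ disjoint from $\tau$, the coefficient of $\chi_S$ in $z\mapsto\varphi(z^\tau)$ is $\sum_I(R-1)^{|I|/2}\hat\varphi(S\cup I)$, where $I\subseteq\tau$ and $|I|\le t+2$. Cauchy--Schwarz gives~\eqref{eq:restrict}, because $t+2\le3t/2$ and so
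\[
\sum_I(R-1)^{|I|}\le2(LR)^{t+2}\le2t^{3t}(100M^2)^{3/t}\le\Lambda.
\]

Let $\psi_j(z)$ be the state after $j$ queries and the unitary that follows them. Thus $\psi_q=\psi$ and $\psi_{j+1}=V_{j+1}O\psi_j$, where $V_{j+1}$ is a fixed unitary and $(O\varphi)(z)=O_z\varphi(z)$. The expansion of $\psi_j$ involves only sets of size at most $j$. On functions of degree at most $q$, let $A_\tau$ multiply the coefficient of $\chi_S$ by $\alpha_\tau(S)$. This operator commutes with each $V_j$.

\emph{One query.} Fix $j<q$. For $u\notin S$, let $\mathcal H_{u,S}$ be the space of functions whose query register holds $u$ and whose expansion involves only $S$ and $S\cup\{u\}$. These spaces are mutually orthogonal, and $\psi_j$ lies in the sum of those with $|S|\le j$. The operator $O$ acts unitarily on each of them, since its action there depends only on $z_u$.

On $\mathcal H_{u,S}$, the operator $A_\tau$ is a scalar plus $\alpha_\tau(S\cup\{u\})-\alpha_\tau(S)$ times an orthogonal projection. Therefore the commutator $[O,A_\tau]$ has norm at most $2|\alpha_\tau(S\cup\{u\})-\alpha_\tau(S)|$ on this space. By (A2), it vanishes there if $|S\cap\tau|\ge t+2$. So~\eqref{eq:restrict} applies to $[O,A_\tau]\psi_j$, and (A3) gives
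\[
\sum_\tau\|[O,A_\tau]\psi_j\|_\tau^2\le\Lambda\sum_\tau\|[O,A_\tau]\psi_j\|^2\le4\Lambda.
\]

\emph{All queries.} By (A1) we have $A_\tau\psi_0=\psi_0$. Also
\[
\psi_{j+1}-A_\tau\psi_{j+1}=V_{j+1}\bigl(O(\psi_j-A_\tau\psi_j)+[O,A_\tau]\psi_j\bigr).
\]
Both $O$ and $V_{j+1}$ are unitary on every input, so they preserve $\|\cdot\|_\tau$. Since $|\cF|=M^2$, the triangle inequality gives
\begin{equation}\label{eq:a}
\bigl(\mathbb E_\tau\|\psi-A_\tau\psi\|_\tau^2\bigr)^{1/2}\le2q\sqrt\Lambda/M.
\end{equation}

\emph{Removing the dependence on $\tau$.} Let $\psi^\tau=\sum_{S\cap\tau=\emptyset}\hat\psi(S)\chi_S$. By (E2), a set of size at most $q$ meets at most $2Mq$ terms. Hence
\begin{equation}\label{eq:b}
\mathbb E_\tau\|\psi-\psi^\tau\|^2\le2q/M.
\end{equation}
The coefficient of $\chi_S$ in $A_\tau\psi-\psi^\tau$ is $\hat\psi(S)$ times $\alpha_\tau(S)-\mathbf 1[S\cap\tau=\emptyset]$. This factor lies in $[-1,1]$ and vanishes if $|S\cap\tau|\ge t+2$. By (E2) and (A1), for each $S$ it is nonzero for at most $2Mq+q\le3Mq$ terms. Using~\eqref{eq:restrict} again,
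\begin{equation}\label{eq:c}
\mathbb E_\tau\|A_\tau\psi-\psi^\tau\|_\tau^2\le3\Lambda q/M.
\end{equation}

Finally, $\psi^\tau(z)=\psi^\tau(z^\tau)$. By~\eqref{eq:a}, \eqref{eq:b} and~\eqref{eq:c}, the left side of~\eqref{eq:far} is at most
\[
\sqrt{2q/M}+\sqrt{3\Lambda q/M}+2q\sqrt\Lambda/M<0.11,
\]
a contradiction.
\end{proof}

\section{Counting with Few Voters}

\subsection{Encoding bits by disjoint rows}

As in the \textsc{Heavy-Row} problem of~\cite{AK26}, we hide a bit in the weight of a row. To save voters, we require many of the rows to have disjoint supports. The rows are then no longer independent, so the usual composition theorem does not apply directly.

\begin{definition}\label{def:enc}
Let a set $U$ be partitioned into \emph{classes} of size at most $g$, and let $h\ge1$ and $n\ge2gh$ be integers. An \emph{encoding} of $z\in\{0,1\}^U$ is a Boolean matrix $Y$, with rows indexed by $U$ and with $n$ columns, such that row $u$ has weight $h-1+z_u$ and rows in the same class have disjoint supports.
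\end{definition}

\begin{lemma}\label{lem:enc}
Let $G$ be a nonconstant partial Boolean function on $\{0,1\}^U$. Computing $G(z)$ by querying the entries of an encoding of $z$ requires $\Omega(Q(G)\sqrt{hn})$ quantum queries.
\end{lemma}

\begin{proof}
A \emph{layout} $\omega$ assigns to each $u$ a set $S_u$ of $h$ columns and a column $e_u\in S_u$, so that the sets within each class are disjoint. Let $Y(z,\omega)$ be the encoding whose row $u$ has support $S_u$ if $z_u=1$, and $S_u\setminus\{e_u\}$ if $z_u=0$. Every encoding arises in this way. Throughout, $z$ ranges over the domain of $G$.

The \emph{fibre} of an encoding $Y$ is the set of pairs $(z,\omega)$ with $Y(z,\omega)=Y$. Let $J$ be the isometry that sends the basis vector of $Y$ to the normalized indicator vector of its fibre. Take an optimal adversary matrix $\Gamma$ for $G$ and put
\[
\Gamma'=J^{\mathsf T}(\Gamma\otimes I)J.
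\]
An encoding determines $z$, so $\Gamma'$ vanishes on pairs with the same answer. For the same reason, every vector $v\otimes\mathbf 1$ is constant on fibres and lies in the range of $J$. Hence $\|\Gamma'\|\ge\|\Gamma\|$.

Fix an entry $(u,j)$. The matrices $Y(z,\omega)$ and $Y(z',\omega)$ differ there exactly when $z_u\ne z'_u$ and $e_u=j$. Let $\Pi_b$ project onto the pairs $(z,\omega)$ with $z_u=b$ and $e_u=j$. Then
\[
\Gamma'\circ\Delta_{(u,j)}=K+K^{\mathsf T},\qquad K=(\Pi_0J)^{\mathsf T}\bigl((\Gamma\circ\Delta_u)\otimes I\bigr)(\Pi_1J).
\]
Fibres are disjoint, so $\|\Pi_bJ\|^2$ is the largest fraction of a fibre on which $z_u=b$ and $e_u=j$. On a fibre with $z_u=1$, the column $e_u$ is uniform over the $h$ ones of row $u$. On a fibre with $z_u=0$, it is by symmetry uniform over the columns in which no row of the class of $u$ has a one. There are at least $n-gh\ge n/2$ such columns. Therefore
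\[
\|\Gamma'\circ\Delta_{(u,j)}\|\le2\sqrt{2/(hn)}\;\|\Gamma\circ\Delta_u\|,
\]
and Theorem~\ref{thm:adv} finishes the proof.
\end{proof}

\subsection{From matrices to tournaments}

A Boolean matrix is \emph{blocky} if its ones form a union of rectangles whose row sets are pairwise disjoint and whose column sets are pairwise disjoint. For example, a matrix with at most one $1$ in each row is blocky. We list orders from best to worst. A set inside such a list appears in increasing order of index, and $\rev{W}$ is the reverse of the list $W$.

\begin{lemma}\label{lem:embed}
Let $X$ be a Boolean $n_1\times n_2$ matrix with $1\le n_1,n_2\le n$, and let $N\ge12n$. There is an $N$-vertex tournament $T_X$, with a vertex $a_i$ for each row $i$, such that:
\begin{enumerate}[label=(\alph*)]
\item each edge is either independent of the entries of $X$ or given by one entry;
\item $\CO(T_X)=\{a_i:\text{row $i$ has minimum weight}\}$;
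\item if every column of $X$ has at most one $1$, then $T_X$ is a $3$-voter tournament;
\item if $X$ is a sum of $r$ blocky matrices, then $T_X$ is a $(2r+3)$-voter tournament.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Take $A=\{a_1,\dots,a_{n_1}\}$, $B=\{b_1,\dots,b_{n_2}\}$ and $C=\{c_1,\dots,c_{n_1}\}$. Inside each set, smaller indices beat larger ones. Let $D$ be a regular $3$-voter tournament with $2n+3\le|D|\le6n+3$, which exists by Lemma~\ref{lem:triple}. Orient $A\to D$, $D\to B\cup C$ and $C\to B$, and let
\[
c_j\to a_i\iff j\ge i,\qquad\qquad b_j\to a_i\iff X_{ij}=1.
\]
There are at most $9n+3\le12n$ vertices. It suffices to prove (a)--(d) for this tournament and then pad it. Property (a) is clear.

\emph{Losses.} If row $i$ has weight $x_i$, then $a_i$ loses
\[
(i-1)+(n_1-i+1)+x_i=n_1+x_i\le n_1+n
\]
times. A vertex of $D$ loses at least $n_1+n+1$ times, and a vertex of $B\cup C$ loses at least $|D|>2n$ times. This proves (b).

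\emph{Three voters.} Under the hypothesis of (c), let $B_i=\{b_j:X_{ij}=1\}$, and let $B_0$ be the rest of $B$. Let $D^1,D^2,D^3$ be orders that induce $D$. Consider the orders
\begin{align*}
&D^1,\ C,\ B_1,a_1,\ B_2,a_2,\ \dots,\ B_{n_1},a_{n_1},\ B_0;\\
&\rev{B_0},\ c_{n_1},\rev{B_{n_1}},a_{n_1},\ \dots,\ c_1,\rev{B_1},a_1,\ D^2;\\
&A,\ D^3,\ C,\ B.
\end{align*}
The first and third agree inside $A$, inside $C$, and on $C\to B$. They disagree between $A$ and $C$, where the second gives the required edges. The first two cancel inside $B$ and between $D$ and its complement, where the third gives the required edges.

It remains to compare $A$ and $B$. For $p\ge1$, a vertex of $B_p$ precedes $a_i$ in the first order if and only if $p\le i$, in the second if and only if $p\ge i$, and never in the third. So it beats $a_i$ exactly when $p=i$. A vertex of $B_0$ precedes $a_i$ only in the second order. This proves (c).

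\emph{More voters.} Start with the three orders for the zero matrix. Every vertex of $A$ then beats every vertex of $B$ by two votes to one. Suppose that a blocky summand has rectangles $I_1\times J_1,\dots,I_p\times J_p$, with $I_i\subseteq A$ and $J_i\subseteq B$, and let $W$ list all other vertices. Following~\cite{EM64}, add the orders
\begin{equation}\label{eq:pair}
J_1,I_1,\dots,J_p,I_p,W\qquad\text{and}\qquad\rev W,\rev{J_p},\rev{I_p},\dots,\rev{J_1},\rev{I_1}.
\end{equation}
Both prefer $J_i$ to $I_i$ for every $i$, and they cancel on all other pairs. So they reverse exactly the edges given by the ones of that summand. This proves (d).
\end{proof}

\section{Copeland Set}

We first show that few voters do not help a classical algorithm.

\begin{proposition}\label{prop:classical}
Finding a Copeland winner of a $3$-voter tournament requires $\Omega(N^2)$ randomized queries, even if the winner is unique.
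\end{proposition}

\begin{proof}
Let $n=\lfloor N/12\rfloor$. Obtain $X$ from a uniformly random $n\times n$ permutation matrix $P$ by erasing the one in a uniformly random row $i$. By Lemma~\ref{lem:embed}, $T_X$ has three voters and $\CO(T_X)=\{a_i\}$. By Yao's principle, it suffices to consider a deterministic algorithm that tries to find $i$ with $q=\lfloor n^2/50\rfloor$ distinct queries.

Run this algorithm on $P$ itself, and let $f=\lceil n/4\rceil$. The times at which it finds its first $f$ ones determine their positions. So it finds at least $f$ ones with probability at most
\[
\binom qf\frac{(n-f)!}{n!}\le\Bigl(\frac{8eq}{n^2}\Bigr)^f\le2^{-f}.
\]
Unless it finds the one in row $i$, it gives the same answer on $X$ as on $P$. The run on $P$ is independent of $i$. Hence the success probability on $X$ is at most $1/4+2^{-f}+1/n$, which is below $2/3$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:set}
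Fix $\varepsilon>0$. For $3\le d\le N^{1-\varepsilon}$, computing the Copeland set of a $d$-voter tournament has quantum query complexity $\Theta(N^{3/2}\sqrt d)$. The upper bound holds for every tournament solution, and the lower bound holds for all $3\le d\le N$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:oip} to strings of length $\binom N2$, with $\ell=dN\log N$. The logarithm in the denominator is $\Omega(\varepsilon\log N)$, so $O(N^{3/2}\sqrt d)$ queries identify the tournament.

For the lower bound, let $n=\lfloor N/12\rfloor$ and $m=\lfloor n/2\rfloor\ge3$. Let $G$ distinguish strings $z\in\{0,1\}^m$ of weights $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$, so that $Q(G)=\Omega(m)$~\cite{Amb02}. We encode $z$ by a matrix $Y$ with $n$ columns.
\begin{itemize}
\item If $d=3$, use one class and $h=1$. Every column of $Y$ then has at most one $1$.
\item If $d\ge5$, use singleton classes and $h=\min\{(d-3)/2,m\}$. Every row has at most $h$ ones, so $Y$ is a sum of $h$ blocky matrices.
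\end{itemize}
In both cases $T_Y$ is a $d$-voter tournament, $h=\Omega(d)$, and $\CO(T_Y)=\{a_i:z_i=0\}$. This set determines $G(z)$, so Lemma~\ref{lem:enc} gives the bound $\Omega(m\sqrt{hn})=\Omega(N^{3/2}\sqrt d)$.
\end{proof}

\section{Copeland Winners}

We now consider finding one winner, and more generally listing $\CO(T)$ under the promise $|\CO(T)|\le k$, where $1\le k\le N$.

\subsection{Upper bound}

The \emph{distance} between two tournaments on $[N]$ is the number of pairs that they orient differently. In the next two lemmas, $w$ is an integer with $1\le w\le N$.

\begin{lemma}\label{lem:learn}
Let $T$ belong to a known family of at most $2^\ell$ tournaments, where $\ell\ge1$. With $O(\ell\sqrt{N/w})$ quantum queries one can find, with probability at least $0.9$, a tournament $H$ at distance at most $wN$ from $T$.
\end{lemma}

\begin{proof}
Choose $m=\lceil(\ell+5)N/w\rceil$ pairs independently and uniformly, without querying them. Their orientations form one of at most $2^\ell$ known strings. By Theorem~\ref{thm:oip}, we identify this string with probability at least $0.95$ using $O(\sqrt{m\ell})$ queries. Let $H$ be any member of the family that agrees with it.

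A member at distance more than $wN$ from $T$ agrees with $T$ on all chosen pairs with probability at most $e^{-mw/N}\le e^{-\ell-5}$. A union bound over the family completes the proof.
\end{proof}

The errors of $H$ may be concentrated on a few vertices, whose degrees are then expensive to correct. However, these vertices are also easy to find, because a random error is likely to touch them.

\begin{lemma}\label{lem:correct}
Given a tournament $H$ at distance at most $wN$ from $T$, one can find a Copeland winner of $T$ with $\tilde O(N\sqrt w)$ quantum queries. If $|\CO(T)|\le k$, one can list $\CO(T)$ with $\tilde O(N\sqrt{wk})$ queries. The error probability is $o(1)$.
\end{lemma}

\begin{proof}
Let $e_v$ be the number of edges at $v$ on which $H$ and $T$ differ. Then $\sum_ve_v\le2wN$.

\emph{Sampling a vertex.} Form a table with a row for each vertex $v$. This row has a cell for each edge at $v$, which is marked if $H$ and $T$ differ there, and $w$ further cells that are always marked. The table has at most $2N^2$ cells, of which between $wN$ and $3wN$ are marked. By Fact~\ref{fact:search}(a), with $O(\sqrt{N/w})$ queries we can sample so that each $v$ is obtained with probability at least $(e_v+w)/(6wN)$.

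\emph{Computing its degree.} For $\lambda\in\{w,2w,4w,\dots\}$ with $\lambda<2N$, say that $v$ has \emph{level} $\lambda$ if $\lambda\le e_v+w<2\lambda$. There are $\kappa=O(\log N)$ levels. The procedure $P_\lambda$ samples a vertex $v$ and applies Fact~\ref{fact:search}(b), with bound $2\lambda$, to the errors at $v$. If it obtains their list, it outputs $v$ and $\deg^+(v)$. Otherwise it fails.

We run Fact~\ref{fact:search}(b) with error $N^{-10}$, copy its answer, and uncompute. It is called $\tilde O(N)$ times below, so treating it as exact changes the final error probability by $o(1)$. The procedure $P_\lambda$ costs $\tilde O(\sqrt{N\lambda})$ queries, and it outputs each vertex of level $\lambda$ with probability at least $\lambda/(6wN)$.

\emph{Searching.} For a threshold $\theta$ and a known set $K$, let $Z=\{v\notin K:\deg^+(v)\ge\theta\}$. Suppose that $|Z|\ge j\ge1$. Some level $\lambda$ contains at least $j/\kappa$ members of $Z$. For this level, $P_\lambda$ outputs a member of $Z$ with probability at least
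\[
a_\lambda=\frac{j\lambda}{6\kappa wN}.
\]
Apply Fact~\ref{fact:search}(c) $O(\log N)$ times to every level with $a_\lambda\le1$, and call this a \emph{$j$-search}. It never returns a vertex outside $Z$. If $|Z|\ge j$, it returns a member of $Z$ with probability at least $1-N^{-3}$. Its cost is
\[
\sum_\lambda\tilde O\bigl(\sqrt{N\lambda/a_\lambda}\bigr)=\tilde O\bigl(N\sqrt{w/j}\bigr).
\]

\emph{Finding and listing winners.} Binary search on $\theta$, using $1$-searches with $K=\emptyset$, finds the maximum out-degree and a vertex that attains it.

To list all winners, fix $\theta$ to this maximum and go through the stages $j=2^{\lfloor\log k\rfloor},\dots,2,1$. Stage $j$ performs $j$-searches and adds each result to $K$. It stops at the first failure, or after $2j$ searches. With probability $1-o(1)$, every stage $j$ starts with $|Z|<2j$ and ends with $|Z|<j$, so that finally $K=\CO(T)$. The total cost is $\sum_j2j\cdot\tilde O(N\sqrt{w/j})=\tilde O(N\sqrt{wk})$.
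\end{proof}

\begin{proposition}\label{prop:upper}
Let $T$ belong to a known family of at most $2^\ell$ tournaments, where $\ell\ge N$. If $|\CO(T)|\le k$, then $\CO(T)$ can be computed with
\[
\tilde O\bigl(\min\{N^{3/4}k^{1/4}\sqrt\ell,\ N^{3/2}\sqrt k\}\bigr)
\]
quantum queries. The bound for $k=1$ also suffices to find one Copeland winner, with no promise on $|\CO(T)|$.
\end{proposition}

\begin{proof}
Let $w=\lceil\ell/\sqrt{Nk}\rceil$. Since $\ell\ge\sqrt{Nk}$, we have $w=\Theta(\ell/\sqrt{Nk})$. If $w\le N$, then Lemmas~\ref{lem:learn} and~\ref{lem:correct} each cost $\tilde O(N^{3/4}k^{1/4}\sqrt\ell)$, and this is the smaller of the two expressions. Otherwise apply Lemma~\ref{lem:correct} with $w=N$ and an arbitrary $H$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let $t\ge4$ be an integer and let $d\ge2t^2+5$. Computing $\CO(T)$ for $d$-voter tournaments with $|\CO(T)|\le k$ requires
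\[
\Omega\bigl(t^{-4t}N^{-3/t}\,\Phi(N,d,k)\bigr)
\]
quantum queries, where the implied constant is absolute.
\end{proposition}

\begin{proof}
Let $L=t^2$. We may assume that $N\ge48L$, since otherwise the displayed quantity is $O(1)$. Put
\[
n=\Bigl\lfloor\frac N{24L}\Bigr\rfloor,\quad
k'=\min\Bigl\{k,\Bigl\lfloor\frac n2\Bigr\rfloor\Bigr\},\quad
M=\Bigl\lfloor\sqrt{\frac n{2k'}}\Bigr\rfloor,\quad
m=k'M,\quad
r=\Bigl\lfloor\frac{d-5}{2L}\Bigr\rfloor.
\]
These are positive integers, and $m\le k'M^2\le n/2$. Moreover $k'=\Omega(k/L)$, and
\begin{equation}\label{eq:sizes}
n=\Omega(N/L),\qquad m=\Omega(\sqrt{Nk}/L),\qquad r=\Omega(d/L).
\end{equation}

\emph{The hard function.} Let $G$ be the parity of $k'$ independent copies of the problem in Theorem~\ref{thm:zt}. By Theorem~\ref{thm:adv},
\[
Q(G)=\Omega(m/\Lambda),\qquad\text{where }\Lambda=64\,t^{3t}M^{6/t}\le64\,t^{3t}N^{3/t}.
\]
Merge the $p$th parts of all copies, for each $p\in[L]$. This gives $L$ parts with $m$ variables each. Split every part into at most $r$ classes of size at most $g=\lceil m/r\rceil$, and let $h=\lfloor n/(2g)\rfloor\ge1$. Let $Y$ be an encoding of an input $z$ of $G$, with these classes and with $n$ columns.

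\emph{Construction.} The matrix $X$ has column set $[2]\times[L]\times[n]$. It has a row for each term $\tau$ of each copy. If $\tau_p$ is the variable of $\tau$ in part $p$, then
\[
X_{\tau,(i,p,j)}=Y_{\tau_p,j}.
\]
Row $\tau$ therefore has weight $2L(h-1)+2\sum_{u\in\tau}z_u$. Add one fixed \emph{default row} of weight $2L(h-1)+1$. Both dimensions of $X$ are at most $2Ln\le N/12$, so Lemma~\ref{lem:embed} gives an $N$-vertex tournament $T_X$. A query to $T_X$ is simulated with $O(1)$ queries to $Y$.

\emph{Number of voters.} A variable $u$ in part $p$ contributes to $X$ the rectangle
\[
\{\tau:u\in\tau\}\times\{(i,p,j):Y_{u,j}=1\}.
\]
Within one class, the row sets of these rectangles are disjoint because a term has only one variable in part $p$. Their column sets are disjoint by Definition~\ref{def:enc}. So each class contributes one blocky matrix, and the default row contributes one more. Hence $2(Lr+1)+3\le d$ voters suffice.

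\emph{Correctness.} If $z$ vanishes on no term, then the default row is the unique lightest row. Otherwise the lightest rows are the terms on which $z$ vanishes, and there is at most one of these in each copy. Thus $|\CO(T_X)|\le k$, and $\CO(T_X)$ determines $G(z)$.

\emph{Cost.} We have $h\ge n/(4g)$ and $g\le2m/\min\{r,m\}$. By Lemma~\ref{lem:enc} and~\eqref{eq:sizes}, the number of queries is
\[
\Omega\Bigl(\frac{m\sqrt{hn}}\Lambda\Bigr)
=\Omega\Bigl(\frac{n\sqrt{m\min\{r,m\}}}{\Lambda}\Bigr)
=\Omega\Bigl(\frac{\Phi(N,d,k)}{L^2\Lambda}\Bigr).
\]
Since $L^2=t^4\le t^t$, the claim follows.
\end{proof}

The two propositions give our main theorem.

\begin{theorem}\label{thm:main}
Consider computing the Copeland set of a $d$-voter tournament under the promise that it has at most $k$ elements.
\begin{enumerate}[label=(\alph*)]
\item For all $d$ and $k$, $\tilde O(\Phi(N,d,k))$ quantum queries suffice.
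\item If $d\to\infty$ as $N\to\infty$, then $N^{-o(1)}\Phi(N,d,k)$ queries are necessary.
\item For fixed $d\ge37$ and $t=\lfloor\sqrt{(d-5)/2}\rfloor$, $\Omega(N^{5/4-3/t}k^{1/4})$ queries are necessary.
\end{enumerate}
The bounds for $k=1$ also hold for finding one Copeland winner of an arbitrary $d$-voter tournament.
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:upper} with $\ell=dN\log N$, and part (c) is Proposition~\ref{prop:lower}. For (b), take $t=\bigl\lfloor\min\{\sqrt{(d-5)/2},\sqrt{\log N}\}\bigr\rfloor$, for which $t^{4t}N^{3/t}=N^{o(1)}$. In the last assertion, the upper bound is part of Proposition~\ref{prop:upper}. The lower bounds hold because finding a unique winner is the same as computing $\CO(T)$.
\end{proof}

\section{Strong Kings}

\begin{theorem}\label{thm:strong}
For $d\ge3$, the bounds of Theorem~\ref{thm:main} with $k=1$ hold for finding a strong king of a $d$-voter tournament. The randomized query complexity of this problem is $\Theta(N^2)$.
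\end{theorem}

\begin{proof}
A Copeland winner is a strong king by Lemma~\ref{lem:char}, which gives the upper bound. Conversely, let $T$ be a $d$-voter tournament on $\lfloor N/3\rfloor$ vertices, and pad $T^\triangle$ to $N$ vertices. By Lemma~\ref{lem:triple}, the result has $d$ voters, and each of its strong kings names a Copeland winner of $T$. So the lower bounds of Theorem~\ref{thm:main} and Proposition~\ref{prop:classical} carry over.
\end{proof}

\section{Uncovered Set}

Finally, we show that the $\Omega(N^{3/2})$ bound of~\cite{AK26} for the uncovered set needs only five voters. It is then tight for every fixed electorate of at least that size.

\begin{theorem}\label{thm:uc}
For every fixed $d\ge5$, computing the uncovered set of a $d$-voter tournament takes $\Theta(N^{3/2})$ quantum queries and $\Theta(N^2)$ randomized queries.
\end{theorem}

\begin{proof}
The quantum upper bound is in Theorem~\ref{thm:set}. For the lower bounds, let $n=\lfloor(N-2)/3\rfloor$, and let $Y$ be an $n\times n$ matrix with at most one $1$ in each row.

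\emph{Construction.} Take $A=\{a_1,\dots,a_n\}$, $B=\{b_1,\dots,b_n\}$, $C=\{c_0,\dots,c_n\}$ and one more vertex $x$. Start with the three orders
\[
x,C,B,A;\qquad\quad c_n,a_n,\dots,c_1,a_1,c_0,B,x;\qquad\quad B,x,A,C.
\]
Inside $A$ and inside $C$, smaller indices win. We have $c_j\to a_i$ exactly when $j\ge i$, and also $C\to B\to x\to A\cup C$. Moreover, $B$ beats $A$ by two votes to one. Since $Y$ is blocky, two more orders as in~\eqref{eq:pair}, with the roles of $A$ and $B$ exchanged, make $a_i\to b_j$ exactly when $Y_{ij}=1$. Pad the result to $N$ vertices.

\emph{Correctness.} The vertex $a_i$ beats the later vertices of $A$, and reaches the earlier ones through $c_{i-1}$. It beats $c_0$, through which it reaches the rest of $B\cup C$. Only vertices of $B$ beat $x$. Hence $a_i$ is a king if and only if row $i$ of $Y$ is nonzero.

The uncovered set thus determines the parity of the row weights. Lemma~\ref{lem:enc} with $g=h=1$ gives the quantum bound $\Omega(n^{3/2})$. The uncovered set also distinguishes $Y=0$ from the matrices with a single $1$, which takes $\Omega(n^2)$ randomized queries.
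\end{proof}

\end{document}
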